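\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}
\usepackage[capitalize,noabbrev]{cleveref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\ournet}{TetherNet}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\title{\ournet: One Warm Start and Repair Match Every Lipschitz Network on Random Non-Convex Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hard-constrained neural networks rely on offline training to handle constraints that are too difficult to solve online.
We determine what training can contribute for high-dimensional Gaussian polynomial constraints whose bounds move with a Gaussian input.
The network may have any size and may depend on the constraints in any way; only its sensitivity to the input is restricted.
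We prove that every Lipschitz network is matched, in objective and violation, by its own mean output followed by a constant number of polynomial-time repair rounds.
For minimum-norm problems with equality constraints, we compute the exact trade-off between objective and violation available from each warm start, and attain it by regularized Newton steps along a path of targets.
The warm start can decide whether feasibility is reachable.
Yet some families are feasible with high probability while every Lipschitz network, however trained, violates their constraints.
\end{abstract}

\section{Introduction}

Many applications solve one constrained problem repeatedly with a changing right-hand side.
A neural network (NN) can be trained to predict the solution, and a differentiable repair layer can then move the prediction toward the feasible set \cite{dc3,hardnet,fsnet}.
SnareNet \cite{snare} combines regularized Newton updates with gradually tightened constraints and reaches high precision on non-convex benchmarks.
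Its authors identify efficient repair for non-convex constraints as an open challenge. Their convergence theorems concern convex constraints.

Two questions lie behind this challenge.
First, what is the best feasibility and objective that any network and repair layer can achieve together?
Second, how much of that performance has to be learned?
Computational hardness of a single instance does not answer either question.
The constraint map is fixed before training, so a large network could store the results of an exponentially long search.

In this paper, we answer both questions for random polynomial constraints.
The answer is an architecture, \ournet, whose predictor is a constant. Our contributions are:
\begin{itemize}
\item \textbf{Training is worth one warm start.}
Every Lipschitz network can be replaced by its mean output and a repair module with a dimension-independent number of rounds (Theorem~\ref{thm:general}).
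The result covers mixed equality and inequality constraints, including non-convex quadratically constrained quadratic programs (QCQPs).

\item \textbf{An exact limit and an optimal layer.}
For equality constraints, we give a formula for the least violation achievable from a given warm start within a given norm budget.
No stable network with that mean output does better (Theorem~\ref{thm:lower}).
An explicit layer attains the formula, with a Lipschitz constant independent of dimension and tolerance (Theorem~\ref{thm:upper}).

\item \textbf{Strict separations.}
Training can make feasibility reachable where no stable untrained solver reaches it.
It can also fall short by a constant violation although feasible points exist (Proposition~\ref{prop:example}).
\end{itemize}

\paragraph{Organization.}
\Cref{sec:setting} defines the model and discusses earlier work.
\Cref{sec:perspective} views an arbitrary network as a repair path.
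\Cref{sec:design} presents \ournet{} and the main theorems.
\Cref{sec:example} gives the separations, and \Cref{sec:conclusion} concludes.
All proofs are in Appendix~\ref{app:proofs}.

\section{Stable Constrained Neural Networks}\label{sec:setting}

We consider the family of problems
\begin{equation}\label{eq:problem}
\min_{y\in\R^n}\ f(y):=\tfrac12y^\top Qy+p^\top y
\quad\text{subject to}\quad \ell+Dx\le g(y)\le u+Dx,
\end{equation}
with $m=O(n)$ constraints and input $x\sim\N(0,\sigma^2I_m/n)$, where $\sigma>0$.
The diagonal $0/1$ matrix $D$ marks the input-dependent constraints.
The data $Q=Q^\top$ and $p$ are deterministic with bounded norms.
Norms are Euclidean or operator norms unless marked $F$ for Frobenius.
As in \cite{snare}, violation is measured by
\[
F_x(y):=\tfrac12\dist\big(g(y)-Dx,\mathbf B(\ell,u)\big)^2,
\qquad \mathbf B(\ell,u):=\{z\mid \ell\le z\le u\}.
\]

The constraint map is drawn once and then fixed.
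Each constraint has one of finitely many \emph{types}.
A type is a polynomial $\xi(q)=\sum_{j=1}^d\xi_jq^j$ with $\xi_j\ge0$, and a constraint of this type is
\begin{equation}\label{eq:model}
g_i(y)=n^{-1/2}\sum_{j=1}^d\sqrt{\xi_j}\,\langle G_i^{(j)},y^{\otimes j}\rangle,
\end{equation}
where all tensor entries are independent $\N(0,1)$ variables.
Thus $\E g_i(y)g_i(y')=\xi(\langle y,y'\rangle)/n$.
A linear type with $D_{ii}=1$ and a quadratic type with $D_{ii}=0$ give a Gaussian version of the non-convex QCQP benchmark in \cite{snare}.
We write $J(y)$ for the Jacobian of $g$ and $S(y,r):=\sum_ir_i\nabla^2g_i(y)$.

A \emph{network} is any locally Lipschitz map $Y:\R^m\to\R^n$ with $\|Y\|\le R$.
It represents the whole pipeline, including any repair layer, and it may depend arbitrarily on $g$ and the other problem data.
We call it \emph{Lipschitz} if it is $L$-Lipschitz, and \emph{stable} if it satisfies the weaker condition
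\[
\E_x\|\nabla Y(x)\|^2=o(n).
\]
Some such restriction is needed, since unrestricted networks approximate any measurable choice of solutions.

All objects are sequences indexed by $n\to\infty$.
The types, $\sigma$, $R$, $L$ and all constants $C$ are independent of $n$.
``For almost every $g$'' refers to the sequence of constraint maps, and our statements also hold along subsequences.
The remaining probabilities are over the input and any auxiliary noise.

\subsection{Guarantees for Repair Layers}
OptNet \cite{optnet} and HardNet \cite{hardnet} enforce convex and affine constraints.
For non-convex constraints, the convergence theorems of FSNet \cite{fsnet} and HardNet++ \cite{hardnetpp} assume a Polyak--\L{}ojasiewicz inequality for the violation, which excludes infeasible stationary points.
Pan et al.\ \cite{pan} quantify the value of stored warm starts for convex problems.
These results do not bound what an arbitrary trained network can do on non-convex constraints.

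\subsection{Limits for Random Optimization}
The closest work is by Montanari and Subag.
In \cite{ms} they construct near-solutions of Gaussian equations on the sphere, using a two-phase algorithm that builds on Hessian descent \cite{subag}.
In \cite{mshard} they prove a matching lower bound for algorithms that are Lipschitz in the \emph{coefficients} of the equations.
They obtain Newton convergence for homogeneous systems in \cite{mssmale}.
Our formula reduces to their threshold at the zero warm start, and its second phase is their differential equation.

Tight lower bounds of this kind originate with Huang and Sellke \cite{hs}.
We borrow the idea of concentration uniformly over the current point from \cite{hs2}.
Huang, Sellke and Sun \cite{hss} study projection pursuit through the Doob martingale of a Lipschitz algorithm, and extract a matching algorithm from the lower bound. Our proofs follow the same broad strategy.
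Gamarnik \cite{gamarnik} applies related obstructions to graph neural networks.

\paragraph{Key Challenges.}
The Lipschitz lower bounds above perturb the random instance and require the output to move little.
Training need not be stable in this sense, and Proposition~\ref{prop:example} shows that trained networks can exceed those thresholds.
We must keep $g$ fixed, allow the network to visit exceptional points of $g$, and account exactly for what it gains there.

\section{Martingale Perspective on Trained Networks}\label{sec:perspective}

\subsection{Every Network Follows a Repair Path}
Let $z_t$ be a Brownian motion with covariance $tI_m/n$ and $z_{\sigma^2}=x$.
The Clark--Ocone formula \cite{nualart} gives
\begin{equation}\label{eq:clark}
y_t:=\E[Y(x)\mid z_t]=\bar y+\int_0^t\Phi_\tau\,dz_\tau,
\qquad \bar y:=\E Y(x),\qquad \Phi_t:=\E[\nabla Y(x)\mid z_t].
\end{equation}
The network therefore starts from the constant $\bar y$ and responds linearly to each small movement of the target.

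Consider equalities $g(y)=b+x$, where the offset $b$ is known during training.
Put $r_t=g(y_t)-b-z_t$, $J=J(y_t)$ and $S=S(y_t,r_t)$.
By It\^o's formula, the drift of $\|y_t\|^2$ is $\|\Phi_t\|_F^2/n$, and the drift of $\|r_t\|^2+\lambda\|y_t\|^2$ is $\mathcal J_\lambda(\Phi_t)$, where
\begin{equation}\label{eq:cost}
\mathcal J_\lambda(\Phi):=\frac1n\Big(\|J\Phi-I\|_F^2+\tr\Phi^\top(S+\lambda I)\Phi\Big).
\end{equation}
If $H=J^\top J+S+\lambda I$ is positive definite, the minimizer is $\Phi=H^{-1}J^\top$.
This is SnareNet's regularized pseudoinverse with a curvature term added.
The parameter $\lambda$ is the exchange rate between objective and violation.

\subsection{The Challenge of Non-Convex Constraints}
This calculation optimizes one step.
A trained network might do better overall by steering toward points where $J$ and $S$ are unusually favorable.
However, there are only $e^{O(n)}$ distinguishable points, whereas changing the normalized cost \eqref{eq:cost} over bounded matrices $\Phi$ requires an event of probability $e^{-\Omega(n^2)}$.
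All points of equal norm thus offer essentially the same responses.
They can differ in a bounded number of directions, but a stable network moves too slowly in those directions to use them.

\section{\ournet: Design and Analysis}\label{sec:design}

\ournet{} starts from $y^0=\bar y$ and moves the target in $N$ steps of length $h$:
\begin{equation}\label{eq:targets}
z^k:=B_{kh}+\min(kh/\sigma^2,1)\,(x-B_{\sigma^2}),\qquad \Delta z^k:=z^{k+1}-z^k.
\end{equation}
Here $B$ is an independent Brownian motion with covariance $tI_m/n$, so the $\Delta z^k$ are independent $\N(0,hI_m/n)$ vectors.
All auxiliary noise can be sampled once and frozen.

\subsection{Repair Module for General Bounds}\label{sec:module}
Take $h=\sigma^2/N$.
A \emph{control} is a pair $(\Phi,\Sigma)$ with $\Phi\in\R^{n\times m}$ and $\Phi\Phi^\top\preceq\Sigma\preceq L^2I$.
Controls form a compact convex set. A control produces the step
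\begin{equation}\label{eq:step}
y^{k+1}-y^k=\Phi\,\Delta z^k+(\Sigma-\Phi\Phi^\top)^{1/2}\zeta^k,\qquad \zeta^k\sim\N(0,hI_n/n).
\end{equation}
Its \emph{profile} at $y$ consists of the two scalars $\tr\Sigma/n$ and $\tr(Q\Sigma)/n$, and the $m$ rows
\[
\big(\mu_i,\ (J\Phi)_{ii},\ (J\Sigma J^\top)_{ii}\big),
\qquad \mu_i:=\frac{\tr(\nabla^2g_i(y)\Sigma)}{2\sqrt n}.
\]
The profile is linear in the control.
Its squared norm is the sum of the squared scalars plus $1/n$ times the sum of the squared rows.
The module also maintains \emph{states} $a_i^k:=\sqrt n(\hat g_i^k,z_i^k)\in\R^2$, where
\[
\hat g^0=g(\bar y),\qquad \hat g^{k+1}=\hat g^k+J(y^k)(y^{k+1}-y^k)+h\mu^k/\sqrt n.
\]

Assume the finite entries of $\sqrt n\ell$ and $\sqrt nu$ are bounded.
Split the constraints into a bounded number of \emph{classes}, within which the type and $D_{ii}$ agree and the scaled bounds agree up to $\sqrt h$.
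The \emph{matching distance} between two arrays of states is
$\min_\pi(n^{-1}\sum_i\|a_i-a'_{\pi(i)}\|^2)^{1/2}$, taken over class-preserving permutations.

A \emph{schedule} stores one array of states and one profile per round, which is $O(Nn)$ numbers.
In round $k$, the module
\begin{enumerate}
\item matches its states to the stored states by solving an assignment problem;
\item permutes the rows of the stored profile accordingly, and finds the control whose profile at $y^k$ is closest to it by solving a convex program;
\item takes the step \eqref{eq:step}.
\end{enumerate}

\begin{theorem}[One Warm Start Matches Every Lipschitz Network]\label{thm:general}
For almost every $g$, the following holds.
For every Lipschitz network $Y$ and $\varepsilon>0$, there is a schedule such that the module started at $\bar y=\E Y(x)$ returns $\check y=y^N$ with
\[
|f(\check y)-f(Y(x))|+|F_x(\check y)-F_x(Y(x))|\le\varepsilon
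\]
with probability tending to one.
The number of rounds $N$ depends only on $\varepsilon$, $R$, $L$ and the constants of the model.
\end{theorem}

\subsection{Repair Layer for Equalities: Regularized Newton Updates}\label{sec:layer}
For the rest of the main text, the objective is $\|y\|^2$ and the constraints are $g(y)=b+x$ with $\|b\|=O(1)$.
We assume $m/n\to\alpha\in(0,1)$ and a single type $\xi$ of degree at least two with $\xi_1>0$.
The convex program can now be replaced by one linear solve.
With $J_k=J(y^k)$ and $r^k=g(y^k)-b-z^k$, the layer computes
\begin{equation}\label{eq:layer}
y^{k+1}=y^k+H_k(H_k^2+\kappa^2I)^{-1}J_k^\top\Delta z^k,
\qquad H_k:=J_k^\top J_k+S(y^k,r^k)+\lambda_kI,
\end{equation}
for $k<N$. The small parameter $\kappa>0$ protects the solve against exceptional eigenvalues.

To reach an arbitrary tolerance, the layer adds a \emph{finishing stage}.
It first takes a short step nearly inside the kernel of $J_N$,
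\begin{equation}\label{eq:kick}
y^+=y^N+\gamma P\zeta,\qquad P:=\gamma^4(J_N^\top J_N+\gamma^4I)^{-1},\qquad\zeta\sim\N(0,I_n/n),
\end{equation}
and then applies Newton updates $y\leftarrow y-J(y)^\dagger(g(y)-b-x)$, where $\dagger$ denotes the pseudoinverse.

\subsection{Analysis through the Lens of Optimal Control}\label{sec:analysis}
Write $q$ for the squared norm of the output and $v$ for the squared norm of the residual.
For $s>0$ define
\begin{equation}\label{eq:functions}
w:=\frac{\xi'(q)s}{1+\xi'(q)s},\qquad
\Lambda(q,v,s):=\frac{1-\alpha w}{s}+v\xi''(q)s,\qquad
\Theta(q,v,s):=\alpha w^2+v\xi''(q)s^2,
\end{equation}
and $\lambda_*(q,v):=\inf_{s>0}\Lambda(q,v,s)$.

A warm start $\bar y$ has \emph{quality} $(q_0,v_0)$ if $\|\bar y\|^2\to q_0$ and $\|g(\bar y)-b\|^2\to v_0$.
Fix a budget $\bar q>q_0$. For $c>\xi'(q_0)$, put
\[
\rho_c(q):=q-q_0+\frac{v_0\xi'(q_0)}{(c-\xi'(q_0))^2},\qquad
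\Theta_c(q):=\frac{\alpha\xi'(q)^2}{c^2}+\frac{\rho_c(q)\xi''(q)}{\xi'(q)}.
\]
Lemma~\ref{lem:path} shows that exactly one $c$ satisfies
\begin{equation}\label{eq:shoot}
\int_{q_0}^{\bar q}\frac{c^2}{\xi'(q)}\,(1-\Theta_c(q))_+\,\mathbf 1\{\xi'(q)<c\}\,dq=\alpha\sigma^2,
\end{equation}
and that the integrand is positive precisely on an initial interval. Call its right endpoint $q_1$. Define a continuous function $v$ by
\begin{equation}\label{eq:frontier}
v(q)=\frac{\rho_c(q)(c-\xi'(q))^2}{\xi'(q)}\ \text{ on }[q_0,q_1],
\qquad v'=-\lambda_*(q,v)\ \text{ on }[q_1,\bar q],
\end{equation}
where on the second interval $v$ stays at zero once it reaches zero.
The \emph{frontier} is $V(\bar q;q_0,v_0):=v(\bar q)$.

\begin{theorem}[No Stable Network Crosses the Frontier]\label{thm:lower}
For almost every $g$, the following holds.
Let $Y$ be a stable network with $\|Y\|^2\le\bar q$ whose mean has quality $(q_0,v_0)$, where $q_0<\bar q$.
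For every $\varepsilon>0$, with probability tending to one,
\[
\|g(Y(x))-b-x\|^2\ge V(\bar q;q_0,v_0)-\varepsilon.
\]
The same bound with $V(\bar q;0,0)$ holds without any assumption on the mean.
\end{theorem}

Projection onto a ball preserves stability, so any network can be clipped to satisfy $\|Y\|^2\le\bar q$.

\begin{theorem}[\ournet{} Attains the Frontier]\label{thm:upper}
For almost every $g$, the following holds.
Let $\bar y$ have quality $(q_0,v_0)$, let $\bar q>q_0$ and $\varepsilon>0$, and put $V=V(\bar q;q_0,v_0)$.
There are $N,h,\kappa,\gamma,\lambda_k$ and $C$, independent of $n$, with the following property for large $n$.
With probability at least $1-e^{-n/C}$ over the frozen noise, there is a set of inputs of probability at least $1-e^{-n/C}$ on which the output $\check y$ is $C$-Lipschitz in $x$, satisfies $\|\check y\|^2\le\bar q+\varepsilon$, and obeys:
\begin{enumerate}
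\item if $V>0$, then $\check y=y^N$ has $\|g(\check y)-b-x\|^2\le V+\varepsilon$;
\item if $V=0$, then $\|g(\check y)-b-x\|\le2^{-2^j}$ after $j\ge1$ finishing Newton updates. The set of inputs and $C$ do not depend on $j$.
\end{enumerate}
\end{theorem}

By Kirszbraun's theorem, the layer agrees on this set with a globally Lipschitz network, so the two theorems concern the same class.
In particular, suppose any stable network has vanishing violation within budget $\bar q$.
Then its mean, followed by \eqref{eq:layer} and the finishing stage, reaches every tolerance within budget $\bar q+\varepsilon$.

If $b=0$, the warm start $\bar y=0$ has quality $(0,0)$, and \emph{training gives no advantage at all}.
The value $V(1;0,0)/(2\alpha)$ is the threshold energy of \cite[Eqs.~(19)--(24)]{ms} for the covariance $\sigma^2+\xi$.
For our class of covariances, that threshold therefore remains a barrier when the algorithm depends arbitrarily on $g$ and is stable only in the $m$ constant terms.

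\subsection{Computational Remarks}
The equality layer uses $O(1+\log\log(1/\mathtt{tol}))$ linear solves, and its scalar parameters come from a two-dimensional differential equation.
It differs from SnareNet by using curvature and by moving the target instead of shrinking a box; we do not claim that SnareNet's own update is optimal.
The general module needs its convex programs solved only to accuracy $o(1)$, so it runs in polynomial time.
We do not prove that this module is Lipschitz, and it matches violation only up to $\varepsilon$.
All results are asymptotic, and the constants may be large.
Finding the best warm start may be computationally hard.

\section{What Training Can and Cannot Achieve}\label{sec:example}

The following family has a large fixed offset and a smaller variable input.

\begin{proposition}[Separations]\label{prop:example}
Let $\xi(q)=q+q^d$ and $\alpha=1/16$, and draw $b\sim\N(0,2\log d\cdot I_m/n)$ independently of $g$.
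Consider the constraints $g(y)=b+x$, $\|y\|\le1$.
Fix $\sigma$ and then a sufficiently large $d$. With probability tending to one:
\begin{enumerate}
\item The constraints are feasible.
\item A solver that is stable in the whole right-hand side $b+x$, and otherwise does not depend on $b$, has residual norm at least $\frac14\sqrt{2\log d}-4-o(1)$.
\item If $\sigma\le3$, then \ournet{} with a suitable warm start reaches every tolerance.
\item If $\sigma\ge20$, then any stable network, with arbitrary dependence on $g$ and $b$, has residual norm at least $1-o(1)$.
\end{enumerate}
In each case outputs lie in the unit ball.
\end{proposition}

\section{Conclusion}\label{sec:conclusion}
On Gaussian polynomial constraints, a constant prediction followed by efficient repair matches Lipschitz networks of any size.
For equalities, regularized Newton steps along a path of targets are optimal, and the value of training is determined by two numbers attached to the warm start.
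The proofs use the rotational invariance of the constraints and the Gaussian law of the input.
Structured constraints, multimodal inputs, and an explicit optimal layer for inequalities remain open.

\appendix
\section{Analysis of \ournet}\label{app:proofs}

We first establish properties of $g$ that hold simultaneously at all points.
They are the only facts about $g$ used in the three theorems, which is why networks may depend on $g$ arbitrarily.
We write $o_P(1)$ for a quantity tending to zero in probability.

\subsection{Analytical Properties of $g$}

Let $G$ collect the Gaussian coefficients in \eqref{eq:model}.
Let $\mathcal E$ be the event that, for each type and degree, the tensor $(G_i^{(j)})_i$ has operator norm at most $C\sqrt n$.
A net argument gives $\mathbb P(\mathcal E)\ge1-e^{-n}$ for large $C$.
This event is invariant under rotations of $y$ and type-preserving permutations of the constraints.
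On $\mathcal E$, the derivatives of $g$ of order at most three have bounded operator norms on every fixed ball.
By Borel--Cantelli, we may assume $\mathcal E$ for all large $n$.

For bounded $y$ and unit $e\in\R^m$, the linear map $G\mapsto(J(y),S(y,e))$ satisfies
\begin{equation}\label{eq:linear}
\|J(y)\|_F+\|S(y,e)\|_F\le C\|G\|/\sqrt n,
\end{equation}
where $\|G\|$ is the Euclidean norm of the coefficient vector.
We also use the Hanson--Wright inequality \cite{vershynin}: if $\zeta\sim\N(0,I/n)$ has dimension $O(n)$ and $\|A\|,\|a\|\le C$, then for each $\delta>0$,
\begin{equation}\label{eq:hw}
\mathbb P\big(|\zeta^\top A\zeta+a^\top\zeta-\tr A/n|>\delta\big)\le4e^{-n/C_\delta}.
\end{equation}

Let $\mathcal K(y)$ be the compact convex set of profiles at $y$.

\begin{lemma}[All Points Offer the Same Profiles]\label{lem:profile}
For almost every $g$ and all $R,L$, the Hausdorff distance between $\mathcal K(y)$ and $\pi\mathcal K(y')$ is at most $C\big|\|y\|-\|y'\|\big|+o(1)$, uniformly over $\|y\|,\|y'\|\le R$ and type-preserving row permutations $\pi$.
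\end{lemma}
\begin{proof}
We have
\[
\frac{\|\mu\|}{\sqrt n}=\sup_{\|e\|=1}\frac{\tr(S(y,e)\Sigma)}{2n}\le\frac{L^2}{2\sqrt n}\sup_{\|e\|=1}\|S(y,e)\|_F,
\]
and the norm of a matrix diagonal is at most the Frobenius norm.
Apply these bounds to differences and use \eqref{eq:linear}.
On $\mathcal E$, the profile of a fixed control is bounded, $C$-Lipschitz in $y$, and $C/n$-Lipschitz in $G$.
The same holds for the support function $\phi(G;y,\theta)$ of $\mathcal K(y)$ in a unit direction $\theta$, which is also $C$-Lipschitz in $\theta$.
Extend $\phi(\cdot;y,\theta)$ from $\mathcal E$ with the same Lipschitz constant.
By Gaussian concentration, the extension is within $\delta$ of its median except with probability $2e^{-\delta^2n^2/C}$.

Suppose $\|y\|=\|y'\|$, and let $O$ be the identity or a reflection with $Oy=y'$.
The coefficients $G'$ of $(g_{\pi(i)}(O\,\cdot))_i$ have the same law as $G$.
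Since $O-I$ has rank at most one, $\tr(QO\Sigma O)=\tr(Q\Sigma)+O(1)$.
Hence the support function of $\pi\mathcal K(y')$ equals $\phi(G';y,\theta)+O(1/n)$.
On $\mathcal E$, the two support functions therefore differ by at most $2\delta+O(1/n)$, except with probability $4e^{-\delta^2n^2/C}$.

Take a union bound over all $\pi$ and a $\delta$-net of triples $(y,y',\theta)$. There are $e^{O_\delta(n\log n)}$ choices.
Borel--Cantelli and $\delta\downarrow0$ prove the claim for equal norms.
The Lipschitz bound in $y$ gives the general case.
It suffices to treat rational $R,L$, because $\mathcal K(y)$ is also Lipschitz in $L>0$ by rescaling controls.
\end{proof}

The next two lemmas concern the equality setting.
Let $Z\in\R^{m\times n}$ have independent $\N(0,1/n)$ entries.
Let $W$ be an independent GOE matrix with off-diagonal variance $1/n$.
Note that $\partial_s\Lambda=-(1-\Theta)/s^2$ and that $\Theta$ increases strictly with $s$.
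Thus each $\lambda>\lambda_*(q,v)$ determines a unique $s$ with $\Lambda(q,v,s)=\lambda$ and $\Theta<1$.
This $s$ is locally Lipschitz in $(q,v,\lambda)$.

\begin{lemma}[A Gaussian Pair]\label{lem:pair}
Let $J=\sqrt{\xi'(q)}Z$, $S=\sqrt{v\xi''(q)}W$ and $\lambda>\lambda_*(q,v)$.
Put $H=J^\top J+S+\lambda I$ and $\Phi=H^{-1}J^\top$.
Then $\lambda_{\min}(H)\ge\lambda-\lambda_*-o_P(1)$ and
\begin{equation}\label{eq:traces}
\min\mathcal J_\lambda=\mathcal J_\lambda(\Phi)\to\alpha(1-w),\qquad
\frac{\|\Phi\|_F^2}{n}\to\frac{\alpha w^2}{\xi'(q)(1-\Theta)}
\end{equation}
in probability, locally uniformly in $(q,v,\lambda)$.
\end{lemma}
\begin{proof}
The spectral edge also appears in \cite{ms}; we include an argument.
Write $\beta=\xi'(q)$ and $\nu=v\xi''(q)$. For unit $\varphi$ and any $\psi$,
\[
\varphi^\top(J^\top J+S)\varphi\ge2\sqrt\beta\langle\psi,Z\varphi\rangle-\|\psi\|^2+\sqrt\nu\,\varphi^\top W\varphi.
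\]
Take the minimum over $\varphi$ of the maximum over $\psi$ in a large ball.
Conditionally on $W$, Gordon's comparison \cite{toh} bounds its lower tail by twice the lower tail obtained on replacing $\langle\psi,Z\varphi\rangle$ with $\|\psi\|\langle\zeta_1,\varphi\rangle+\langle\zeta_2,\psi\rangle$.
Here $\zeta_1,\zeta_2$ are independent with covariance $I/n$.

For any $s>0$, choose $\psi=\sqrt\beta\zeta_2/(1+\beta s)$.
By Sudakov--Fernique and Gaussian concentration, the terms involving $\varphi$ have minimum at least
\[
-2\sqrt{\beta\|\psi\|^2+\nu}-o_P(1)\ge-1/s-s(\beta\|\psi\|^2+\nu)-o_P(1).
\]
Since $\|\zeta_2\|^2\to\alpha$, the total is at least $-\Lambda(q,v,s)-o_P(1)$. This proves the eigenvalue bound.

By asymptotic freeness \cite{agz}, the limiting spectral law of $J^\top J+S$ has $R$-transform $\alpha\beta/(1-\beta z)+\nu z$.
Hence $\tr H^{-1}/n\to s$ for large $\lambda$, and for all $\lambda>\lambda_*$ by analytic continuation.
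Let $J_i$ be the $i$-th row of $J$ and $H_i=H-J_i^\top J_i$. The eigenvalue bound also holds for $H_i$.
Sherman--Morrison and \eqref{eq:hw} give
\[
1-(JH^{-1}J^\top)_{ii}=(1+J_iH_i^{-1}J_i^\top)^{-1}\to(1+\beta s)^{-1}=1-w.
\]
These entries are exchangeable and, with high probability, uniformly bounded.
Averaging proves the first limit, since $\mathcal J_\lambda(\Phi)=\tr(I-JH^{-1}J^\top)/n$.
This expression is concave in $\lambda$ with derivative $\|\Phi\|_F^2/n$, which gives the second limit.
Local uniformity follows from continuity of the matrices in operator norm.
\end{proof}

By a diagonal argument, choose compact sets $\mathcal T_n$ of pairs $(Z,W)$, of probability tending to one, on which the conclusions of Lemma~\ref{lem:pair} hold with deterministic $o(1)$ errors.
We also require $\|Z\|,\|W\|\le3$, $\sigma_{\min}(Z)\ge(1-\sqrt\alpha)/2$, and
\begin{equation}\label{eq:free}
\tfrac1n\tr\big(\chi(Z^\top Z)W\big)\to0,\qquad \tfrac1n\|P_0WP_0\|_F^2\to(1-\alpha)^2,
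\end{equation}
for every continuous $\chi$, where $P_0$ projects onto $\ker Z$.
Both limits follow by conditioning on $Z$.

\begin{lemma}[Boundedly Many Exceptional Directions]\label{lem:uniform}
For almost every $g$ and all $R,\delta>0$, there is $K$ such that the following holds for large $n$.
For every $\|y\|\le R$ and unit $e$, some $(Z,W)\in\mathcal T_n$ makes each of
\[
J(y)-\sqrt{\xi'(\|y\|^2)}\,Z,\qquad S(y,e)-\sqrt{\xi''(\|y\|^2)}\,W
\]
have at most $K$ singular values above $\delta$.
\end{lemma}
\begin{proof}
Fix $(y,e)$ and restrict the derivatives to a hyperplane orthogonal to $y$.
Differentiating the covariance shows that the restrictions of $J(y)$ and $S(y,e)$ have the joint law of the restrictions of $\sqrt{\xi'}Z$ and $\sqrt{\xi''}W$.
Thus, with probability at least $1/2$, some pair in $\mathcal T_n$ makes both differences have rank at most two.

By Gaussian isoperimetry, $G$ lies within distance $M\sqrt n$ of this event except with probability $e^{-M^2n/2}$.
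By \eqref{eq:linear}, each difference is then a matrix of rank at most two plus a matrix of Frobenius norm at most $CM$.
It has at most $K=2+(2CM/\delta)^2$ singular values above $\delta/2$.

On $\mathcal E$, a net of $e^{C_\delta n}$ pairs $(y,e)$ approximates all the differences within $\delta/2$ in operator norm.
Choose $M^2/2>C_\delta+1$ and apply a union bound and Borel--Cantelli.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:general}}

\begin{lemma}[Matching Gaussian Arrays]\label{lem:match}
Let $a,a'\in(\R^2)^m$ be Gaussian arrays whose covariance operators are bounded and whose means have norm $O(\sqrt n)$. If
\[
\frac1n\sum_i\Big(\|\E a_i-\E a_i'\|^2+\|\operatorname{Cov}a_i-\operatorname{Cov}a_i'\|^2\Big)\to0,
\]
then their matching distance is $o_P(1)$.
\end{lemma}
\begin{proof}
Fix $M$. At most $Cn/M^2$ indices have $\|\E a_i\|>M$.
Matching these to themselves has expected squared cost at most $C/M^2+o(1)$.
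Within each class, the other indices define measures $n^{-1}\sum\delta_{a_i}$ and $n^{-1}\sum\delta_{a_i'}$ of equal mass.
Their integrals against a bounded Lipschitz function have variance $O(1/n)$ by the Gaussian Poincar\'e inequality, and expectations that differ by $o(1)$.
Their second moments are uniformly integrable in expectation.
Their quadratic transport cost is therefore $o_P(1)$.
An optimal transport can be chosen to be a permutation. Let $M\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
\textbf{States track the constraints.}
Consider \eqref{eq:step} with any adapted controls, and write $\Delta y^k=y^{k+1}-y^k$.
By \eqref{eq:hw}, $\|\Delta y^k\|^2\le hL^2+o_P(1)$ and
\begin{equation}\label{eq:scalars}
\|y^{k+1}\|^2-\|y^k\|^2=\frac{h\tr\Sigma}{n}+o_P(1),\qquad
f(y^{k+1})-f(y^k)=\frac{h\tr(Q\Sigma)}{2n}+o_P(1).
\end{equation}
With high probability the iterates stay in the ball of radius $R+L\sigma+1$. Taylor's formula gives
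\[
g(y^N)-\hat g^N=\sum_{k<N}M_k+O(Nh^{3/2}),\qquad
M_k:=\tfrac12\nabla^2g(y^k)[\Delta y^k,\Delta y^k]-h\mu^k/\sqrt n.
\]
Each $M_k$ has conditional mean zero and norm at most $Ch$ with high probability.
For $j<k$, \eqref{eq:hw} gives $\langle M_j,M_k\rangle=o_P(1)$. Hence
\begin{equation}\label{eq:track}
\|g(y^N)-\hat g^N\|\le C\sqrt h+o_P(1),
\end{equation}
with $C$ independent of $h$.
Conditionally on the past, $a^{k+1}$ is Gaussian with bounded covariance operator, and
\begin{equation}\label{eq:kernel}
\E a_i^{k+1}=a_i^k+(h\mu_i^k,0),\qquad
\operatorname{Cov}a_i^{k+1}=h\begin{pmatrix}(J\Sigma J^\top)_{ii}&(J\Phi)_{ii}\\(J\Phi)_{ii}&1\end{pmatrix}.
\end{equation}

\textbf{Constructing the schedule.}
Run \eqref{eq:step} with the network's own controls $(\Phi_{kh},\Phi_{kh}\Phi_{kh}^\top)$ from \eqref{eq:clark}.
They are admissible because $\|\Phi_t\|\le L$.
Since $\Phi_t$ is a martingale, orthogonality of its increments gives
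\[
\E\|Y(x)-y^N\|^2=\frac1n\sum_{k<N}\int_{kh}^{(k+1)h}\E\|\Phi_t-\Phi_{kh}\|_F^2\,dt
\le\frac hn\E\|\nabla Y\|_F^2\le hL^2.
\]
Also, $f(Y(x))$ and $\sqrt{F_x(Y(x))}$ are $C$-Lipschitz in $x$, so they concentrate around their means.
With probability at least $1/2-o(1)$, a run therefore has all of the following properties:
\begin{itemize}
\item $\|Y(x)-y^N\|^2\le2hL^2$, and the two statistics above are within $o(1)$ of their means;
\item \eqref{eq:scalars} and \eqref{eq:track} hold with $o(1)$ errors, and the states have norm $O(\sqrt n)$;
\item for each $k$, a fresh sample from the conditional law of $a^{k+1}$ has matching distance $o_P(1)$ from the realized $a^{k+1}$.
\end{itemize}
The last property follows from Lemma~\ref{lem:match} and Markov's inequality.
Fix one such run, mark it with a star, and store its states and profiles.

\textbf{Following the schedule.}
Run the module on a fresh input.
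We claim that $\|y^k\|^2-\|y_*^k\|^2$, $f(y^k)-f(y_*^k)$, and the matching distance from $a^k$ to $a_*^k$ are all $o_P(1)$.
They vanish for $k=0$.
If the claim holds at $k$, Lemma~\ref{lem:profile} shows that the convex program reproduces the permuted stored profile up to $o_P(1)$.
Then \eqref{eq:scalars} proves the two scalar claims at $k+1$.
By \eqref{eq:kernel} and Lemma~\ref{lem:match}, $a^{k+1}$ is close to a fresh sample from the conditional law of $a_*^{k+1}$.
It is therefore close to $a_*^{k+1}$, which completes the induction.

Matched constraints have the same $D_{ii}$ and scaled bounds within $\sqrt h$.
By \eqref{eq:track}, the values of $\sqrt F$ at the ends of the two runs differ by at most $C\sqrt h+o_P(1)$.
The starred run has objective and violation within $C\sqrt h+o_P(1)$ of those of $Y$ on the fresh input.
Taking $h$ small proves the theorem.
\end{proof}

\subsection{Analytical Properties of the Frontier}

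The limits \eqref{eq:traces} lead to the following system, with $q$ as the independent variable and $s$ as the control:
\begin{equation}\label{eq:system}
t'=\frac{\xi'(1-\Theta)}{\alpha w^2},\qquad v'=-\Lambda+\alpha(1-w)t',\qquad t(q_0)=0,\quad v(q_0)=v_0.
\end{equation}

\begin{lemma}[Extremal Path and Certificate]\label{lem:path}
The frontier $V=V(\bar q;q_0,v_0)$ is well defined.
Until its first zero after $q_0$, the path \eqref{eq:frontier} solves \eqref{eq:system} for a locally Lipschitz control $s(q)$ with $\Theta\le1$, and $t$ tends to $\sigma^2$ at the end of the path.

If $V>0$, then $s$ extends to a positive Lipschitz function on $[0,\bar q]$, and there is a function
\[
\Psi(q,v)=\omega(q)v+\int_0^q\omega\,\frac{1-\alpha w}{s}
\]
with locally Lipschitz gradient such that
\begin{equation}\label{eq:certificate}
\partial_q\Psi=\omega\Lambda(q,v,s(q)),\qquad\omega(1-w)\ge1,\qquad
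\Psi(\bar q,V)=\Psi(q_0,v_0)+\alpha\sigma^2.
\end{equation}
\end{lemma}
\begin{proof}
\textbf{Existence.}
The function $\Theta_c$ decreases with $c$.
The integral in \eqref{eq:shoot} is therefore nondecreasing in $c$, and strictly increasing where positive.
It is continuous, tends to zero as $c\downarrow\xi'(q_0)$, and tends to infinity with $c$. Hence $c$ exists and is unique.
The function $\phi=\rho_c\xi''/\xi'$ satisfies $\phi'\ge(\xi''/\xi')(1-\phi)$, so $\min(\phi,1)$ is nondecreasing.
Since $\xi'$ increases, the set $\{\Theta_c<1,\ \xi'<c\}$ is an initial interval.

\textbf{First phase.}
For $0\le q<q_1$, set $s=1/(c-\xi')$, so that $w=\xi'/c$.
Along \eqref{eq:frontier} we have $\Theta=\Theta_c$.
Thus $\alpha t'=c^2(1-\Theta_c)/\xi'$, and $t(q_1)=\sigma^2$ by \eqref{eq:shoot}.
Both sides of the equation for $v'$ equal
\[
(c-\xi')\Big(\frac c{\xi'}-1-\frac{\rho_c\xi''}{\xi'}-\frac{c\rho_c\xi''}{\xi'^2}\Big).
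\]

\textbf{Second phase.}
If $q_1<\bar q$ and $v(q_1)>0$, then $\Theta_c(q_1)=1$.
Continue $s$ by solving $\Theta(q,v(q),s)=1$.
This $s$ minimizes $\Lambda$, so \eqref{eq:system} holds with $t'=0$.

We claim that $\Gamma:=\xi'+1/s$ is nondecreasing in this phase.
The expression $\Theta=\alpha\xi'^2/\Gamma^2+v\xi''/(\Gamma-\xi')^2$ decreases strictly with $\Gamma$.
Using $v'=-\Lambda$, $v\xi''s^2=1-\alpha w^2$ and $\Lambda s=2-\alpha w-\alpha w^2$, its derivative along the path at fixed $\Gamma$ is
\[
\frac{2\alpha\xi'\xi''}{\Gamma^2}+v\xi'''s^2+2v\xi''^2s^3-\Lambda\xi''s^2
=v\xi'''s^2+3\alpha\xi''s\,w(1-w)\ge0.
\]
Since $\Theta$ stays equal to one, the claim follows.

\textbf{Certificate.}
Suppose $V>0$.
Put $\omega=c/(c-\xi')$ on $[0,q_1]$ and continue it by $\omega'=\xi''s\omega$.
This equation also holds on $[0,q_1]$, which proves the first identity in \eqref{eq:certificate}.
In the first phase $\omega(1-w)=1$. In the second, $1-w=(\Gamma-\xi')/\Gamma$, so
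\[
\big(\log[\omega(1-w)]\big)'=\Gamma'(s-1/\Gamma)\ge0.
\]
Finally, along the path, $d\Psi/dq=\omega(v'+\Lambda)=\alpha\omega(1-w)t'=\alpha t'$. Integration gives the last identity.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
\begin{proof}
Assume $V>0$, since otherwise there is nothing to prove, and take $s$ and $\Psi$ from Lemma~\ref{lem:path}.

\textbf{A bound for every response.}
Let $y,r$ be bounded, with $q=\|y\|^2\le\bar q$, $v=\|r\|^2$ and $\lambda=\Lambda(q,v,s(q))$.
We claim that for each $\delta>0$, all large $n$ and every $\Phi$,
\begin{equation}\label{eq:onestep}
\mathcal J_\lambda(\Phi)\ge\alpha(1-w)-C\delta\Big(1+\frac{\|\Phi\|_F^2}{n}\Big)-C_\delta\frac{1+\|\Phi\|^2}{n}.
\end{equation}
First replace $J(y)$ and $S(y,r)$ by the scaled pair from Lemma~\ref{lem:uniform}, and apply Lemma~\ref{lem:pair} at $\lambda+\delta$.
The corresponding root is smaller than $s(q)$, so $\min\mathcal J_{\lambda+\delta}\ge\alpha(1-w)-o(1)$.
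The replacement changes each of $J$, $J^\top J$ and $S$ by a bounded matrix of rank $O(K)$ plus a matrix of norm $O(\delta)$.
These contribute the last and the middle error term in \eqref{eq:onestep}, respectively.
The middle term also absorbs the change from $\lambda+\delta$ to $\lambda$.

\textbf{Integration along the network.}
Use \eqref{eq:clark} and put $X_t=(\|y_t\|^2,\|r_t\|^2)$.
By Jensen's inequality and the It\^o isometry,
\[
\|y_t\|^2\le\bar q,\qquad\sup_t\E\|\Phi_t\|^2=o(n),\qquad
\E\int_0^{\sigma^2}\frac{\|\Phi_t\|_F^2}{n}\,dt\le\bar q.
\]
Stop if $\|z_t\|$ reaches $\sigma$. This has probability $o(1)$ because $\alpha<1$.
The martingale parts of $X_t$ have differentials $2\langle y_t,\Phi_tdz_t\rangle$ and $2\langle r_t,(J\Phi_t-I)dz_t\rangle$.
Their quadratic variations grow at rate at most $C(1+\|\Phi_t\|^2)/n$, so they have expectation $o(1)$.
Both the martingale term and the second-order term in It\^o's formula for $\Psi(X_t)$ are therefore $o_P(1)$.
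Mollification justifies this for a function with Lipschitz gradient.

By \eqref{eq:cost} and \eqref{eq:certificate}, the remaining drift is $\omega\,\mathcal J_\lambda(\Phi_t)$, with $\lambda$ evaluated at $X_t$ as above.
Apply \eqref{eq:onestep} and $\omega(1-w)\ge1$.
The integrated errors have expectation at most $C\delta+o(1)$, and $\delta$ is arbitrary. Hence
\begin{equation}\label{eq:gain}
\Psi(X_{\sigma^2})\ge\Psi(X_0)+\alpha\sigma^2-o_P(1).
\end{equation}
The right side is $\Psi(\bar q,V)-o_P(1)$.
Since $\Psi$ increases with $q$ and $\partial_v\Psi\ge1$, we obtain $\|r_{\sigma^2}\|^2\ge V-o_P(1)$.

For the last assertion, use the certificate for quality $(0,0)$.
It satisfies $\Psi\ge0$ and $\Psi(\bar q,V(\bar q;0,0))=\alpha\sigma^2$, and the proof of \eqref{eq:gain} did not use the value of $X_0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}
\begin{proof}
We work with the joint law of the input and the noise.
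We use \eqref{eq:hw} a bounded number of times at fixed accuracies, so the total failure probability is exponentially small.
Markov's inequality then gives the statement for frozen noise.

\textbf{Choosing the regularization.}
If $V>0$, let $q_2=\bar q$.
Otherwise take $q_2$ just before the first zero of $v$ after $q_0$.
In both cases $(t,v)(q_2)$ is as close as desired to $(\sigma^2,V)$, and $s$ is Lipschitz on $[q_0,q_2]$.

For small $\eta>0$, replace the control in \eqref{eq:system} by the largest $s_\eta\le s(q)$ with $\Theta(q,v,s_\eta)\le1-\eta$.
This feedback is Lipschitz in $(q,v,\eta)$ on bounded sets, because $\partial_s\Theta$ is bounded below there.
The solution stays in $v\ge0$, since $v'=(1-w)/(ws_\eta)>0$ at $v=0$.
It converges uniformly to the extremal path as $\eta\downarrow0$. Fix $\eta$ small.

Now $t'>0$, so we may use $t\in[0,T]$ as the independent variable, where $T$ is close to $\sigma^2$.
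Writing $\lambda(t)=\Lambda(q,v,s_\eta)$, we obtain
\begin{equation}\label{eq:flow}
\dot q=\frac{\alpha w^2}{\xi'(1-\Theta)},\qquad\dot v=\alpha(1-w)-\lambda(t)\dot q.
\end{equation}
Along the path $\lambda(t)>\lambda_*(q,v)$.
Regard $s$ in \eqref{eq:flow} as the root determined by $(q,v,\lambda(t))$.
The vector field is then Lipschitz on a compact neighborhood of the path, relative to $q,v\ge0$.
Set $h=T/N$ and $\lambda_k=\lambda(kh)$.

\textbf{Tracking the path.}
Suppose $(\|y^k\|^2,\|r^k\|^2)$ lies in this neighborhood, and let $\Phi_k$ be the matrix multiplying $\Delta z^k$ in \eqref{eq:layer}.
The map $H\mapsto H(H^2+\kappa^2I)^{-1}=\operatorname{Re}(H+i\kappa I)^{-1}$ is bounded by $1/\kappa$.
It is $\kappa^{-2}$-Lipschitz in both operator and Frobenius norm.
Replacing $(J,S)$ by the pair from Lemma~\ref{lem:uniform} therefore changes $\Phi_k$ by at most $C_\kappa(\delta\sqrt n+\sqrt K)$ in Frobenius norm, with $\delta$ arbitrary.
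For that pair $H$ is uniformly positive definite, so the regularized inverse is within $C\kappa^2$ of $H^{-1}$.
Hence $\mathcal J_{\lambda_k}(\Phi_k)$ and $\|\Phi_k\|_F^2/n$ equal the limits in \eqref{eq:traces} up to $O(\kappa^2)+o(1)$.

The increment $\Delta z^k$ is independent of the past.
Expand $\|y\|^2$ and $\|g(y)-b-z\|^2$ to second order and apply \eqref{eq:hw} at accuracy $h^2$.
The pair $(\|y^k\|^2,\|r^k\|^2)$ takes one Euler step of \eqref{eq:flow} with error at most $Ch(\kappa^2+\sqrt h)$ for large $n$.
Here $C$ does not depend on $\kappa$ or $h$, because $\|y^{k+1}-y^k\|^2\le h(\dot q+1)$.
Gronwall's inequality keeps the iterates in the neighborhood and bounds the final error by $C(\kappa^2+\sqrt h)$.
Also $\|z^N-x\|^2\le|T-\sigma^2|$.
Thus $\|y^N\|^2$ and $\|g(y^N)-b-x\|^2$ can be made as close as desired to $q_2$ and $V$.

On bounded sets, each update is Lipschitz in $(y^k,z^k,z^{k+1})$ with a constant independent of $n$.
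Each $z^k$ is $1$-Lipschitz in $x$, and $N$ is fixed. This proves the case $V>0$.

\textbf{Conditioning the Jacobian.}
Suppose $V=0$.
Given a small $\gamma$, run the first stage so that $y=y^N$ has residual norm at most $\gamma^3$.
The value $\xi''(\|y\|^2)$ stays bounded below, so the constants in this step do not depend on $\gamma$.

Let $J=J(y)$, and let $E$ be spanned by its left singular vectors with singular value below $c_0=\sqrt{\xi_1}(1-\sqrt\alpha)/4$.
By Lemma~\ref{lem:uniform}, $\dim E$ is bounded.
That lemma and \eqref{eq:free} also give, for fixed $\gamma$ and uniformly in unit $e$,
\[
\tfrac1n\tr(PS(y,e)P)=o(1),\qquad
\tfrac1n\|PS(y,e)P\|_F^2\ge\xi''(\|y\|^2)(1-\alpha)^2-o(1).
\]
Apply \eqref{eq:hw} on a finite net of the unit sphere of $E$. For some $c_1>0$ and all $e\in E$,
\begin{equation}\label{eq:onE}
|\zeta^\top PS(y,e)P\zeta|\le\gamma\|e\|,\qquad\|PS(y,e)P\zeta\|\ge c_1\|e\|,
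\end{equation}
and $\|\zeta\|\le2$.

Split any $e\in\R^m$ as $e_1+e_2\in E\oplus E^\perp$.
Since $\|JP\|\le\gamma^2/2$, Taylor's formula and \eqref{eq:onE} show that the residual $r^+$ at $y^+$ satisfies
\begin{equation}\label{eq:residual}
|\langle e,r^+\rangle|\le C\gamma^2(\gamma\|e_1\|+\|e_2\|).
\end{equation}
Moreover, $J(y^+)^\top e=J^\top e+\gamma S(y,e)P\zeta+O(\gamma^2\|e\|)$.
Estimate this vector directly, and again after applying $P$. For small $\gamma$,
\[
\|J(y^+)^\top e\|\ge\tfrac{c_0}2\|e_2\|-C\gamma\|e_1\|,\qquad
\|J(y^+)^\top e\|\ge\tfrac{c_1}2\gamma\|e_1\|-C\gamma\|e_2\|.
\]
Add $c_1/(4C)$ times the first inequality to the second. For small $\gamma$ this yields
\begin{equation}\label{eq:conditioned}
\|J(y^+)^\top e\|\ge c_2(\gamma\|e_1\|+\|e_2\|),\qquad c_2>0.
\end{equation}

\textbf{Newton updates.}
Let $y_j$, $r_j$ and $\Delta_j$ now denote the Newton iterates, residuals and steps, with $y_0=y^+$.
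By \eqref{eq:residual} and \eqref{eq:conditioned},
\[
\|\Delta_0\|=\sup_{e\ne0}\frac{\langle e,r^+\rangle}{\|J(y^+)^\top e\|}\le C\gamma^2,
\qquad\text{so}\qquad\|r_1\|\le C\gamma^4.
\]
On a ball of radius $\gamma/C$ around $y^+$ we have $\sigma_{\min}(J)\ge c_2\gamma/2$.
Inside it, $\|\Delta_j\|\le C\|r_j\|/\gamma$ and $\|r_{j+1}\|\le C\|r_j\|^2/\gamma^2$.
For small $\gamma$, induction keeps all iterates in this ball and gives $\|r_j\|\le2^{-2^j}$.
The finishing stage moves the output by $O(\gamma)$, which preserves the norm bound.

It remains to bound the Lipschitz constant uniformly in $j$.
The map $x\mapsto y^+$ is Lipschitz on the set of successful inputs.
For two such inputs, let $A_j$ and $B_j$ be the distances between their $j$-th iterates and between their $j$-th residuals.
The pseudoinverse is $C_\gamma$-Lipschitz on matrices with $\sigma_{\min}\ge c_2\gamma/2$.
Combining this with $r_{j+1}=\int_0^1[J(y_j+\tau\Delta_j)-J(y_j)]\Delta_j\,d\tau$ gives
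\[
A_{j+1}\le(1+C_\gamma2^{-2^j})A_j+C_\gamma B_j,\qquad
B_{j+1}\le C_\gamma2^{-2^j}(A_j+B_j).
\]
Hence $A_j+C_\gamma B_j$ grows by a factor of at most $1+C_\gamma'2^{-2^j}$ per step. The product of these factors converges.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:example}}
\begin{proof}
We use the following case of \cite[Proposition~3.1 and Eqs.~(8)--(10), (16)]{ms}.
Suppose $\alpha<1/9$ and $d$ is sufficiently large.
Then $\alpha n$ independent Gaussian equations with covariance $a_0+a_1t+t^d$, where $a_1>0$ and $a_0\le8\log d$, have a common zero on the unit sphere with probability tending to one.

Applying this to $g(y)-b-x$ proves the first claim.
Applying it after rescaling to $g(y)-b$ on the sphere $\|y\|^2=q_0:=4^{-1/d}$ gives a warm start of quality $(q_0,0)$.

\textbf{Lower bounds.}
For quality $(0,0)$ and budget one, integration of \eqref{eq:shoot} gives $c^2q_1/\xi'(q_1)=\alpha(\sigma^2+\xi(q_1))$. Hence
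\[
\sqrt{v(q_1)}\ge\sigma\sqrt\alpha-\sqrt{q_1\xi'(q_1)}.
\]
The inequality $\Theta_c(q_1)\le1$ implies $q_1\xi''(q_1)\le\xi'(q_1)$, so $\xi'(q_1)\le2$ for $d\ge3$.
In the second phase $\lambda_*\le2\sqrt{v\xi''}$, so $\sqrt v$ decreases by at most $\int_0^1\sqrt{\xi''}\le2$.
Thus $\sqrt{V(1;0,0)}\ge\sigma/4-4$, and the last assertion of Theorem~\ref{thm:lower} proves the fourth claim.
Applying the same bound with input $b+x$ and zero offset proves the second.

\textbf{Upper bound.}
Let $\tilde v$ solve $\tilde v'=-\lambda_*(q,\tilde v)$ with $\tilde v(q_0)=\alpha\sigma^2$.
We have $\lambda_*\ge2\sqrt{(1-\alpha)v\xi''}$, and for $\sigma\le3$,
\[
\sqrt{1-\alpha}\int_{q_0}^1\sqrt{\xi''}=\sqrt{\tfrac{15}{16}\big(1-\tfrac1d\big)}>\tfrac34\ge\sigma\sqrt\alpha.
\]
So $\tilde v$ reaches zero at some $\bar q<1$.
Suppose $V=V(\bar q;q_0,0)>0$, and take its certificate.
Since $\Lambda\ge\lambda_*$, the function $\Psi(q,\tilde v(q))$ is nondecreasing. As $\omega\ge1$,
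\[
\Psi(\bar q,0)\ge\Psi(q_0,\alpha\sigma^2)\ge\Psi(q_0,0)+\alpha\sigma^2=\Psi(\bar q,V),
\]
a contradiction. Therefore $V=0$, and Theorem~\ref{thm:upper} with $\varepsilon=1-\bar q$ proves the third claim.
\end{proof}

\end{document}
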